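# A Cube-Root Barrier for Auditing Least Squares on Anti-Concentrated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-sample stability of a regression coefficient is the amount of data that must be dropped to change its sign. For $n$ samples in $d$ dimensions satisfying $(\epsilon,\delta)$-strong anti-concentration, the NetApprox algorithm of Moitra and Rohatgi estimates it to within $O(\epsilon n)$ by solving about $(1/(\epsilon\delta^2))^{d}$ linear programs. We show that this number can be reduced to its cube root, and no further.

For every fixed $d\ge2$, about $(1/(\epsilon\delta^2))^{(d-1)/3}$ convex programs suffice. We construct datasets on which, unconditionally, that many convex sets are needed to approximate the sign-changing reweightings. For $d\ge 5$, no algorithm of any kind achieves a smaller exponent, assuming that CNF formulas of unbounded width require essentially exhaustive search. For instrumental variables regression, where NetApprox has the same guarantee, the optimal exponent is instead $2(d-1)/3$.

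## 1 Introduction

A positive regression coefficient is weak evidence if it disappears when a few observations are dropped. Broderick, Giordano, and Meager [BGM20] found this fragility in several prominent empirical studies. Their heuristic can expose a fragile conclusion, but it cannot show that a conclusion is stable. Moitra and Rohatgi [MR22] gave the first general algorithms that can, for Ordinary Least Squares (OLS) with few covariates.

### 1.1 Fixed-parameter audits

Two of the three algorithms in [MR22] take time $n^{\Omega(d)}$. The third, NetApprox, solves one linear program for each point of a net of candidate regressors. The size of this net does not depend on $n$. It depends instead on how anti-concentrated the data are, and the dependence is steep: for Gaussian data and error $O(\epsilon n)$, the net has about $\epsilon^{-3d}$ points. The lower bound in [MR22] concerns exact computation on degenerate data, so it says nothing about this cost. We ask: *what is the true cost of an approximate audit, as a function of the anti-concentration parameters?*

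### 1.2 Formal problem statement

The input is $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, with $d\ge2$. For $w\in[0,1]^n$, let $\mathsf{OLS}(X,y,w)$ be the set of minimizers of $\sum_i w_i(\langle X_i,\beta\rangle-y_i)^2$. Following [MR22],
$$\mathrm{Stability}(X,y)=\inf\{n-\|w\|_1:\ w\in[0,1]^n,\ \beta_1=0\text{ for some }\beta\in\mathsf{OLS}(X,y,w)\}.$$
Unless the stability is trivially zero, we may negate $y$ so that the full-sample coefficient $\beta_1$ is positive. We call $w$ *overturning* if some $\beta\in\mathsf{OLS}(X,y,w)$ has $\beta_1\le0$.

**Definition 1.1.** Let $\epsilon,\delta\in(0,1)$. A subspace $W\subseteq\mathbb R^n$ is *$(\epsilon,\delta)$-spread* if every $f\in W$ has at most $\epsilon n$ coordinates with $|f_i|<\delta\|f\|_2/\sqrt n$. The data satisfy *$(\epsilon,\delta)$-strong anti-concentration* [MR22, Assumption 2] if $y$ and the columns of $X$ span an $(\epsilon,\delta)$-spread subspace.

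When $\dim W\ge2$, averaging over a circle in $W$ shows that this forces $\delta=O(\epsilon)$. Gaussian data attain $\delta=\Theta(\epsilon)$ [MR22, Appendix E].

NetApprox maximizes $\|w\|_1$ over a list of polytopes of overturning weights. Its analysis rounds an optimal weight vector into one of them. The next definition abstracts this scheme, allowing arbitrary data-dependent convex sets.

**Definition 1.2.** A *convex cover with error $E$* is a family of convex sets of overturning weight vectors with the following property. For every overturning $w$, one of the sets contains some $w'\le w$ (coordinatewise) with $\|w-w'\|_1\le E$.

Maximizing $\|w\|_1$ over each set of a cover estimates the stability to within $E$. The same is true after any samples have been deleted in advance.

### 1.3 Results

Throughout, $L=\log_2(2/(\epsilon\delta))$. NetApprox has error $3\epsilon n+1$ and takes time $(\sqrt d/(\epsilon\delta^2))^d\,\mathrm{poly}(n)$ [MR22, Theorem 1.5]. We obtain the same error with the cube root of its dependence on $\epsilon$ and $\delta$.

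**Theorem 1.3.** *There is an absolute constant $C$ such that every dataset satisfying $(\epsilon,\delta)$-strong anti-concentration has a convex cover with error $3\epsilon n$ and size at most*
$$\left(\frac{(dL)^C}{(\epsilon\delta^2)^{1/3}}\right)^{d-1}.$$
*A randomized algorithm, whose running time is this quantity times $\mathrm{poly}(n)$, returns $\hat S\ge\mathrm{Stability}(X,y)$ such that $\hat S\le \mathrm{Stability}(X,y)+3\epsilon n+1$ with probability at least $0.9$.*

For Gaussian data in fixed dimension, this replaces $\epsilon^{-3d}$ by $\tilde O(\epsilon^{-(d-1)})$. The exponent $1/3$ is sharp in every dimension and over essentially the whole range of the parameters.

**Theorem 1.4.** *For every $d\ge2$ and $\Lambda\ge1$ there is $c>0$ such that the following holds whenever $\epsilon\le c$ and $\delta\le c\epsilon$. There is a dataset satisfying $(\epsilon,\delta)$-strong anti-concentration for which every convex cover with error $\Lambda\epsilon n$ has size at least $c\,(\epsilon\delta^2)^{-(d-1)/3}$.*

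Theorem 1.4 is unconditional, but an algorithm need not construct a cover. To address arbitrary algorithms we use a hypothesis, whose status is discussed in Section 2.

**Assumption 1 (CNF-SETH).** For every $\zeta>0$, no bounded-error randomized algorithm decides the satisfiability of CNF formulas with $N$ variables and at most $2^{\sqrt N}$ clauses, of arbitrary width, in time $O(2^{(1-\zeta)N})$.

**Theorem 1.5.** *Fix $d\ge5$, $\Lambda\ge1$, $\zeta>0$ and a rational $a>1$. Under Assumption 1, no bounded-error randomized algorithm estimates the stability of $(\epsilon,\delta)$-strongly anti-concentrated data to within $\Lambda\epsilon n$ in time*
$$O\big((\epsilon\delta^2)^{-(d-1)/3+\zeta}\big).$$
*This holds even for inputs with $\delta=\Theta(\epsilon^a)$ and $n\le(\epsilon\delta^2)^{-2}$.*

Taking $d$ large rules out time $f(d)\,(\epsilon\delta^2)^{-\alpha d}\,n^{o(d)}$ for every $\alpha<1/3$ and every function $f$.

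**Extensions.** NetApprox extends to instrumental variables (IV) regression with the same running time, for any number of instruments [MR22, Appendix F]. Let $Z$ be the matrix of instruments, let $\tilde X$ be $X$ without its first column, and let $\star$ be the coordinatewise product. Now call $w$ *overturning* if
$$Z^T\big(w\star(y-\tilde X\nu)\big)=0\quad\text{for some }\nu\in\mathbb R^{d-1}.$$
The IV stability is the infimum of $n-\|w\|_1$ over such $w$. Strong anti-concentration requires the column spaces of $Z$ and of $[\tilde X,y]$ to be $(\epsilon,\delta)$-spread. This is [MR22, Assumption 3], after scaling and taking limits.

**Theorem 1.6.** *Theorems 1.3, 1.4 and 1.5 hold for IV regression with $1/3$ replaced by $2/3$. The running time of the algorithm is polynomial in the number of instruments.*

So the worst-case cost of an IV audit is the square of that of an OLS audit.

**What remains open.** We do not optimize the factor $(dL)^{O(d)}$. Our IV lower bounds use many instruments, and for boundedly many we only place the exponent between $1/3$ and $2/3$. As $\epsilon\to0$, our hard datasets have stability $(1-o(1))n$. A promise that the stability is small might therefore permit a better dependence on $\epsilon$.

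### 1.4 Organization

Section 2 discusses related work, Section 3 fixes notation, and Section 4 outlines the proofs. Appendices A–D prove Theorems 1.3–1.6, in order.

## 2 Related work

**Auditing least squares.** The closest work is [MR22]. As far as we know, NetApprox was the fastest algorithm under strong anti-concentration, and no lower bound was known under that assumption. Freund and Hopkins [FH23] give mixed-integer formulations, a spectral certificate, and exact algorithms for special designs. Rubinstein and Hopkins [RH25] give certificates that scale to high dimension. Influence-based and greedy heuristics are developed in [BGM20, KZC21, WAN27], and their failure modes are studied in [HBN+24]. These works do not bound the cost of an $O(\epsilon n)$-approximation for general anti-concentrated data.

**Hardness assumptions.** The lower bound in [MR22] assumes the Exponential Time Hypothesis. That hypothesis and fixed-width SETH were reported to be false in 2026; see [KPS+26]. We use neither. The unbounded-width hypothesis is listed in [KPS+26], as *Weak SETH*, among those not known to be ruled out. Assumption 1 is formally stronger than their version, since it allows randomness and limits the formula size. It is implied by the usual randomized version for polynomial-size formulas.

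**Techniques.** Cutting parameter space by randomly sampled residual thresholds comes from the PartitionAndApprox algorithm of [MR22], and more generally from random sampling in arrangements [HW87]. We sample by leverage, as in [DMM06]. Discretizing only the nonconvex part of a difference of convex functions is classical [Vav92]. Lower bounds on unions of convex sets by a midpoint argument appear in [LVZ22]. Appendix C uses Schuler's width reduction [Sch05] and the Chinese remainder encoding of assignments [SM73].

## 3 Preliminaries

We view vectors in $\mathbb R^n$ as random variables on a uniform index $i\in[n]$. Products and inequalities are coordinatewise, and $\|f\|=(\mathbb Ef^2)^{1/2}$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. As in [MR22], the algorithms are described in the real-number model. The reductions output rational data with short bit representations.

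Let $x$ be the first column of $X$, and let $U$ be the span of the other columns. For $w\ge0$ define
$$R_w(f)=\min_{u\in U}\mathbb E\,w(f-u)^2.$$
We call a minimizing $f-u$ a *$w$-residual* of $f$. The function $R_w(f)$ is concave and homogeneous in $w$, and it is a quadratic form in $f$. Write $C_w$ for the associated bilinear form. Then
$$C_w(x,y)=R_w\big(\tfrac{x+y}2\big)-R_w\big(\tfrac{x-y}2\big).\tag{1}$$

**Lemma 3.1.** *A vector $w$ is overturning for OLS if and only if $C_w(x,y)\le0$. If $C_{\mathbf 1}(x,y)>0$, then the stability equals $n-\sup\{\|w\|_1: w\text{ is overturning}\}$.*

*Proof.* If $R_w(x)>0$, then $\beta_1=C_w(x,y)/R_w(x)$. Otherwise $C_w(x,y)=0$ and $\beta_1$ is arbitrary. This proves the first claim, and shows that $\beta_1=0$ is attainable exactly when $C_w(x,y)=0$.

On the segment from an overturning $w$ to $\mathbf 1$, both terms of (1) are concave and upper semicontinuous, hence continuous. So their difference vanishes at some $w'\ge w$ on the segment. ∎

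## 4 Overview of proofs

**The algorithm.** Anti-concentration lets us gain slack of about $\epsilon\delta^2$ in the normal equations by dropping $\epsilon n$ more samples. NetApprox spends this slack on a first-order error: moving to a net point at distance $\gamma$ costs $\gamma$.

We instead fix the residual $p$ in the first term of (1) and optimize exactly over everything else. This is a convex problem. Writing $p$ as an average of nearby net points cancels the first-order error and leaves $\gamma^2$. Even this error can be removed, by a small reweighting, on each sample whose residual changes by only a small *factor*. We choose the net so that the remaining samples carry about a $\gamma$ fraction of the leverage. The total error is then $\gamma^3$.

For IV there is no analogue of (1). The error is the norm of a perturbation of size $\gamma$ restricted to a $\gamma$ fraction of the leverage, which is $\gamma^{3/2}$.

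**The lower bounds.** Most samples are generic and provide the anti-concentration. They create a deficit of order $\epsilon\delta^2$, which must be cancelled to overturn the conclusion. We add about $K$ high-leverage pairs of samples per direction. Each pair has a $1/K$ share of the leverage and helps only when the regressor lies in a slab of width $1/K$. It then contributes $K^{-1}\cdot K^{-2}$, so we can afford $K\approx(\epsilon\delta^2)^{-1/3}$. Cancelling the deficit requires hitting a slab in every direction. This creates $K^{d-1}$ separate ways to overturn the conclusion, among which we can hide a satisfying assignment.

## A Proof of Theorem 1.3

### A.1 Anti-concentration at larger scales

Definition 1.1 refers only to the scale $\delta$. We first show that it controls all larger scales too.

**Lemma A.1.** *Let $W$ be $(\epsilon,\delta)$-spread with $\dim W\ge2$. For every unit $r\in W$ and $b\ge\delta$, we have $\Pr(|r|\le b)\le6L\epsilon b/\delta$.*

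*Proof.* Take a unit $e\in W$ orthogonal to $r$. For every real $t$ we have $\|r-te\|\ge1$, so $\Pr(|r-te|<\delta)\le\epsilon$.

The events $|e|<\delta$ and $|e|>\epsilon^{-1/2}$ each have probability at most $\epsilon$. Split the other indices into at most $L$ classes of the form $a\le|e_i|<2a$. Fix a class and draw $t$ uniformly from $[-2b/a,2b/a]$. An index in the class with $|r_i|\le b$ satisfies $|r_i-te_i|<\delta$ with probability at least $\delta/(4b)$. Such indices therefore have mass at most $4\epsilon b/\delta$. Sum over the classes. ∎

**Lemma A.2.** *Let $W$ be as above, let $r\in W$, and let $s$ belong to any $(\epsilon,\delta)$-spread subspace. If $w\in[0,1]^n$ has $v=\mathbb Ew\ge3\epsilon$, then*
$$\mathbb E\,w|rs|\ge\mu\|r\|\|s\|,\qquad\text{where }\mu=\frac{v^2\delta^2}{72L\epsilon}.$$

*Proof.* Assume $\|r\|=\|s\|=1$, and put $\theta=6\,\mathbb Ew|rs|/v$. By Markov's inequality, $\Pr(|rs|\le\theta)\ge5v/6$. Discarding the indices with $|s|<\delta$ gives $\Pr(|r|\le\theta/\delta)\ge v/2>\epsilon$. Hence $\theta/\delta\ge\delta$, and Lemma A.1 gives $v/2\le6L\epsilon\theta/\delta^2$. ∎

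Given $v\in[3\epsilon,1]$, we will always let $\eta$ be the power of two in $(\epsilon/(4v),\epsilon/(2v)]$. There are $O(L)$ possible values of $\eta$. Each is at most $1/6$, and
$$\eta\mu\ge c\,\epsilon\delta^2/(L\eta).\tag{2}$$

### A.2 The net

**Lemma A.3.** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension $D\in[1,d-1]$. Let $p^0\perp V$, $\eta\in(0,1]$ and $\gamma\in(0,1/2]$. Put $Q=(Cd^{3/2}\gamma^{-1}\log(2/\gamma))^D$. In time $Q\cdot\mathrm{poly}(n,d,\log\frac1\eta)$ we can sample a set $\mathcal N\subseteq p^0+V$ of size at most $Q$ for which the following holds with probability at least $1-\gamma$.*

*For every $p\in p^0+V$ with $\|p\|\le1$, there are $B\subseteq[n]$ and a convex combination $p=\sum_{j=1}^{D+1}\theta_jp^j$ of points of $\mathcal N$ such that, for every $j$:*

1. *for $i\notin B$, we have $p_i\neq0$ and $(1+\eta)^{-1}\le p^j_i/p_i\le1+\eta$;*
2. *$\|\mathbf 1_B(p^j-p)\|^2\le\mathcal E:=Cd^2\gamma^3\log(2/\gamma)/\eta$.*

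*Proof.* Let $\ell_i=\max\{|f_i|:f\in\mathrm{span}(p^0,V),\ \|f\|\le1\}$. Then $\mathbb E\ell^2=\dim\mathrm{span}(p^0,V)\le d$. Give each index with $\ell_i>0$ the thresholds
$$\pm2\ell_i(1+\eta)^{-k},\qquad 0\le k\le J:=\lceil\log_{1+\eta}(2/\gamma^2)\rceil.$$
Draw $Cd\gamma^{-1}\log(2/\gamma)$ independent pairs $(i,b)$. Here $i$ has probability proportional to $\ell_i^2$, and $b$ is a uniformly random threshold of $i$.

Take the hyperplanes $\{f\in p^0+V:f_i=b\}$ of the sampled pairs. Add the hyperplanes of a grid of side $\gamma/\sqrt D$ covering $[-1,1]^D$ in orthonormal coordinates on $V$. Let $\mathcal N$ consist of the points of norm at most $2$ that are the unique intersection of $D$ of these hyperplanes.

Say that $f$ *violates* $(i,b)$ *relative to* $p$ if $f_i<b\le p_i$ or $p_i<b<f_i$. As $f$ and $p$ vary, the sets of violated pairs form a class of VC dimension $O(d)$, because each is a fixed Boolean combination of halfspaces in dimension at most $d+1$. We apply the $\varepsilon$-net theorem [HW87; MR22, Appendix C]. With probability at least $1-\gamma$, for all $p$ and $f$, if $f$ violates no sampled pair then the pairs it violates have total probability at most $\gamma$.

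Fix $p$ and a closed grid cube containing it. The points of the cube that violate no sampled pair form a polytope containing $p$. Its vertices lie in $\mathcal N$. By Carathéodory's theorem, $p$ is a convex combination of $D+1$ vertices $p^j$. Since $\|p^j-p\|\le\gamma$, we have $|p^j_i-p_i|\le\gamma\ell_i$.

Let $I_i$ be the closed interval from the largest threshold at most $p_i$ to the next threshold. If $p^j_i\notin I_i$, then $p^j$ violates a pair with index $i$. So the set $B_1$ of indices where this happens for some $j$ satisfies
$$\mathbb E\,\ell^2\mathbf 1_{B_1}\le2d^2(J+1)\gamma.$$
Let $B_2$ consist of the remaining indices with $\ell_i=0$ or $0\in I_i$. On $B_2$ we have $|p_i^j-p_i|\le2\gamma^2\ell_i$.

Set $B=B_1\cup B_2$. Property 1 holds by the spacing of the thresholds. Property 2 holds because
$$\|\mathbf 1_B(p^j-p)\|^2\le2d^2(J+1)\gamma^3+4d\gamma^4.\qquad∎$$

### A.3 Algorithm

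If $U=\{0\}$, the overturning weights form a single polytope and the problem is a linear program. Assume $U\ne\{0\}$. Project $x$ and $y$ orthogonally to $U$, and scale them to unit norm. This does not change which weights are overturning.

Set $\gamma=c(\epsilon\delta^2)^{1/3}/(dL)^2$ for a small constant $c$. Enumerate $\eta$, and all powers of two $a,b\in[1,2(\epsilon\delta^2)^{-1/2}]$. For each of these $O(L^3)$ choices, put
$$p^0=\tfrac12(x/b+y/a),\qquad q^0=\tfrac12(x/b-y/a),$$
and build the net of Lemma A.3 in $p^0+U$. All the nets succeed with probability at least $0.9$. For $p\in p^0+U$, define
$$F(w,p)=R_w(q^0)-\mathbb E\,wp^2,\qquad P_p=\{w\in[0,1]^n:F(w,p)\ge0\}.$$
The set $P_p$ is convex. Its elements satisfy $R_w(p^0)\le R_w(q^0)$, so they are overturning by (1). Our cover consists of the sets $P_p$ for all net points $p$. Its size is as claimed.

**Lemma A.4.** *Suppose all the nets succeed. Let $w^*$ be overturning, with $v=\mathbb Ew^*\ge3\epsilon$. Then for some net point $p'$ there is $w'$ with $(1-3\eta)w^*\le w'\le w^*$ and $F(w',p')\ge c\epsilon\delta^2/L$.*

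*Proof.* Let $r^*$ and $s^*$ be $w^*$-residuals of $y$ and $x$. Since $y\perp U$, we have $\|r^*\|\ge1$. Also
$$\epsilon\delta^2\|r^*\|^2\le\mathbb Ew^*(r^*)^2\le\mathbb Ew^*y^2\le1.$$
The same bounds hold for $s^*$. So one of our choices of $a,b$ puts the norms of $r^*/a$ and $s^*/b$ in $(1/2,1]$. Rename these two vectors $r^*$ and $s^*$. Then $p=(s^*+r^*)/2$ and $q^*=(s^*-r^*)/2$ are $w^*$-residuals of $p^0$ and $q^0$, and $\|p\|\le1$.

*Gaining slack.* Let $\mathcal B=\{w:(1-\eta)w^*\le w\le w^*\}$. Fix $q=q^*+\Delta$ with $\Delta\in U$, and put
$$f=q^2-p^2=-(r^*-\Delta)(s^*+\Delta).$$
Because $q^*$ is a residual and $w^*$ is overturning, $\mathbb Ew^*f\ge\mathbb Ew^*\Delta^2$. Lowering the weights exactly where $f<0$ and applying Lemma A.2 gives
$$\max_{w\in\mathcal B}\mathbb Ewf=\Big(1-\frac\eta2\Big)\mathbb Ew^*f+\frac\eta2\,\mathbb Ew^*|f|\ \ge\ \frac{\eta\mu}2\Big(\|\Delta\|^2+\|r^*-\Delta\|\,\|s^*+\Delta\|\Big).$$
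The last bracket is at least $1/16$, whether or not $\|\Delta\|\le1/4$. The expression $\mathbb Ew(q^2-p^2)$ is linear in $w$ and convex in $q$, and $\mathcal B$ is compact and convex. By the minimax theorem, some $w\in\mathcal B$ satisfies $F(w,p)\ge\eta\mu/32$.

*Moving to the net.* Take $p^j$, $\theta_j$ and $B$ from Lemma A.3. Let $m^j=p/p^j$ outside $B$, and $m^j=1$ on $B$. Let $q^j$ be a $(wm^j)$-residual of $q^0$, and let $q=\sum_j\theta_jq^j\in q^0+U$.

Outside $B$, we have
$$\sum_j\theta_jm^j(p^j)^2=p^2,\qquad\sum_j\theta_jm^j(q^j)^2\ge\frac{q^2}{\sum_j\theta_jp^j/p}=q^2,$$
where the inequality is Cauchy–Schwarz. On $B$, we have
$$\sum_j\theta_j(p^j)^2=p^2+\sum_j\theta_j(p^j-p)^2,\qquad \sum_j\theta_j(q^j)^2\ge q^2.$$
Therefore
$$\sum_j\theta_jF(wm^j,p^j)\ \ge\ \mathbb Ew(q^2-p^2)-\mathcal E\ \ge\ F(w,p)-\mathcal E.$$
By (2) and the choice of $\gamma$, we have $\mathcal E\le\eta\mu/64$. So $F(wm^j,p^j)\ge\eta\mu/64$ for some $j$.

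Take $p'=p^j$ and $w'=wm^j/(1+\eta)$. The bound on $F(w',p')$ follows from homogeneity and (2). The bounds on $w'$ follow from $(1-\eta)/(1+\eta)^2\ge1-3\eta$. ∎

*Proof of Theorem 1.3.* In Lemma A.4, $\|w^*-w'\|_1\le3\eta vn\le1.5\epsilon n$. If instead $\mathbb Ew^*<3\epsilon$, take $w'=0$. Thus we have a cover with error $3\epsilon n$.

For each net point $p$ and each integer $0\le k\le n$, maximize the concave function $F(\cdot,p)$ over $\{w\in[0,1]^n:\|w\|_1\ge n-k\}$. Do this to additive accuracy half the margin in Lemma A.4. Values and supergradients come from weighted regressions, and $|F|\le5$, so the ellipsoid method takes time $\mathrm{poly}(n,d,L)$. Output the least $k$ for which some returned $w$ has $F(w,p)\ge0$, or $n$ if there is none.

By Lemma 3.1, the output is at least the stability. If the stability is at least $(1-3\epsilon)n$, the error bound is immediate. Otherwise, apply Lemma A.4 to an overturning $w^*$ with $\mathbb Ew^*\ge3\epsilon$ whose mass is within $\epsilon n$ of the supremum. ∎

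## B Proof of Theorem 1.4

We build a dataset from a system of constraints, so that the construction can be reused in Appendices C and D. From now on, $D=d-1$ and $\Gamma=7\Lambda$.

Let $m$ be the number of constraints and put $A=C_*m$. We assume
$$1/\epsilon\in\mathbb N,\qquad\epsilon\le1/A,\qquad\delta\le c_*\epsilon/A^3,\tag{3}$$
where the integer $C_*$ is large and $c_*$ is small, both in terms of $d$ and $\Lambda$. Integrality costs nothing in Theorem 1.4: replace $\epsilon$ by $1/\lceil1/\epsilon\rceil$ and double $\Lambda$.

For an integer $K$ specified later, let $\rho=1/K$. A *system* consists of vectors $b_1,\dots,b_m\in\mathbb Q^D$ with $\|b_h\|_1\le1$, and sets $S_h\subseteq2\rho\mathbb Z\cap[-1,1]$ with $|S_1|\ge3$.

- A *solution* is a vector $\nu$ with $\|\nu\|_1\le1/A$ and $\langle b_h,\nu\rangle\in S_h$ for all $h$.
- The system is *far* if for every $\nu\in\mathbb R^D$ there is an $h$ with $\mathrm{dist}(\langle b_h,\nu\rangle,S_h)\ge\rho$.

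### B.1 Light samples

Write points of $[-1,1]^k$ as $\xi=(\xi_0,\xi',\xi'')$, with $\xi_0\in\mathbb R$ and $\xi'\in\mathbb R^D$. For an affine function $\varphi$ of $\xi$, let $[\varphi]$ be the Euclidean norm of its coefficient vector, including the constant term.

**Lemma B.1.** *There is an absolute constant $C_0\ge4$ with the following property. Let $g\ge C_0k/\epsilon^2$ be a multiple of $4$. In time $\tilde O(gk)$ we can sample a multiset $G$ of $g$ rational points of $[-1,1]^k$, invariant under negating $\xi'$ and under negating $\xi''$. With probability at least $0.99$, for all affine $\varphi\ne0$ and all $t\ge0$,*
$$\Pr_G\big(|\varphi|\le t[\varphi]\big)\le C_0t+\epsilon/4,\qquad\mathbb E_G\varphi^2\le C_0[\varphi]^2.$$

*Proof.* Let $\xi$ be uniform on the cube, and write $\varphi=\varphi_0+\langle\varphi',\xi\rangle$. We may assume $\varphi'\ne0$ and $t\le1/4$. The density of $\langle\varphi',\xi\rangle$ is at most $C/\|\varphi'\|_2$ [Bal86]. It is symmetric and unimodal, so its value at $u$ is also at most $1/(2|u|)$. Use the first bound if $|\varphi_0|\le\|\varphi'\|_2$, and the second otherwise. In both cases, $\Pr(|\varphi|\le t[\varphi])\le Ct$.

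Draw $g/4$ independent points. Slabs have VC dimension $O(k)$, so with probability at least $0.995$ their empirical measures are all within $\epsilon/8$ of the true ones [Ver18, §8.3]. The second-moment bound holds with the same probability, by covariance concentration for subgaussian vectors [Ver18, §4.6].

Rounding to precision $\epsilon/(Ck)$ changes $\varphi$ by at most $\epsilon[\varphi]/C$, which is absorbed in the stated bounds. Finally, take the four sign changes of each point. These preserve both bounds. ∎

Let $C_1=\lceil8C_0\sqrt{C_0+1}\rceil$, and define two scales
$$\sigma=C_1A\delta,\qquad\sigma'=10d\sigma/\epsilon.$$
By (3), $\sigma\le\sigma'\le1$. The *core* consists of $A$ copies of $G$ at scale $\sigma$. The *background* consists of $1/\epsilon$ copies of $G$ at scale $\sigma'$. Together these are the *light* samples. A light sample at scale $\tau$ has entries
$$p=\tau(2+\xi_0),\qquad z=\tau\xi',$$
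where $z$ will be its vector of controls.

All other samples are called *heavy*. We take the least admissible $g$ for which there are at most $g/4$ of them. Then $g\le\epsilon n\le3g$. Put
$$T=\sum_{\rm core}p_i^2\in[Ag\sigma^2,\,9Ag\sigma^2].$$

**Lemma B.2.** *Suppose that $f\in\mathbb R^n$ equals $\tau\varphi(\xi)$ on each light sample, for an affine $\varphi\neq0$, and that $\sum_{\rm heavy}f_i^2\le n[\varphi]^2$. Then $\Pr(|f|<\delta\|f\|)\le\epsilon$.*

*Proof.* We have $\|f\|\le\sqrt{C_0+1}\,[\varphi]$. By Lemma B.1, the number of core samples with $|f_i|<\delta\|f\|$ is at most
$$Ag\Big(\frac1{8A}+\frac\epsilon4\Big)\le\frac{3g}8.$$
The number of such background samples is at most $(g/\epsilon)(\epsilon/8+\epsilon/4)=3g/8$. Including all the heavy samples, the total is at most $g\le\epsilon n$. ∎

The next lemma says that keeping nearly $Ag$ samples costs nearly as much as keeping the core.

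**Lemma B.3.** *There are $c_2,C_2>0$, depending only on $d$ and $\Lambda$, such that for all $\nu\in\mathbb R^D$ and all $w\in[0,1]^n$ with $\|w\|_1\ge(A-\Gamma)g$,*
$$\sum_{\rm light}w_i(p_i-\langle z_i,\nu\rangle)^2\ \ge\ T+g\sigma^2\big(c_2A\|\nu\|_1^2-C_2\big).$$

*Proof.* Put $t=\|\nu\|_1$, $\theta=2\sigma^2(9+t^2)$ and $\Delta=\sum_{\rm core}(1-w_i)$. Split the core into pairs $(p,\pm z)$. A pair with weights $w,w'$ contributes at least
$$2\min(w,w')\,(p^2+\langle z,\nu\rangle^2)\ \ge\ 2(p^2+\langle z,\nu\rangle^2)-\theta(2-w-w').$$
By Lemma B.1, at least half of $G$ satisfies $|\langle\xi',\nu\rangle|\ge\|\nu\|_2/(4C_0)$. So the core contributes at least $T+2c_2Ag\sigma^2t^2-\theta\Delta$, where $c_2=1/(64C_0^2d)$.

Next apply Lemma B.1 to $\varphi=2+\xi_0-\langle\xi',\nu\rangle$. All but $(C_0+1)g$ background samples have squared residual at least
$$(\sigma'\epsilon)^2[\varphi]^2\ge100d^2\sigma^2(5+t^2/d)\ge\theta.$$
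Let $\Delta'$ be the total weight of these samples. Since
$$\|w\|_1\le Ag-\Delta+\Delta'+(C_0+2)g,$$
we have $\Delta-\Delta'\le\Gamma'g$, where $\Gamma'=\Gamma+C_0+2$. The whole sum is thus at least $T+2c_2Ag\sigma^2t^2-\theta\Gamma'g$. This proves the claim with $C_2=18\Gamma'$, as $A\ge2\Gamma'/c_2$. ∎

### B.2 The OLS dataset

Each sample is a triple $(p,q,z)$, with treatment $x=p+q$, response $y=p-q$ and controls $z$. Let
$$K=\big\lfloor c(\epsilon\delta^2)^{-1/3}/A\big\rfloor,$$
with $c$ small enough that $108K^3A\epsilon\sigma^2\le1$. By (3), $\rho\le\epsilon/(10dA)$.

Take $k=D+2$, so that $\xi''$ is a scalar, and give each light sample $q=\rho\tau\xi''$. For each $h\in[m]$ and $s\in S_h$, add two heavy samples, called *probes*:
$$(p,q,z)=H\cdot(s,\pm\rho,b_h).$$
Here $H$ is a rational number chosen so that $\omega:=2H^2\rho^2$ satisfies
$$\frac{(1+A^{-2})T}m\le\omega\le\frac T{m-1/4}.$$

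We check strong anti-concentration. Every vector in the column space has the form $f=u_0p+\langle u',z\rangle+u''q/\rho$. On the light samples it is given by an affine $\varphi$ with $[\varphi]\ge\|u\|_2$. There are at most $4mK$ probes, and $H^2\le TK^2/m$. Hence
$$\sum_{\rm heavy}f_i^2\le12K^3T\|u\|_2^2\le n\|u\|_2^2,$$
and Lemma B.2 applies.

Define $\mathrm{cost}_i(\nu)=(p_i-\langle z_i,\nu\rangle)^2-q_i^2$. By (1),
$$n\,C_w(x,y)\ \ge\ \min_\nu\sum_iw_i\,\mathrm{cost}_i(\nu),\tag{4}$$
with equality if $\sum_iw_iq_iz_i=0$. A probe has cost $H^2\big((s-\langle b_h,\nu\rangle)^2-\rho^2\big)\ge-\omega/2$. For given $h$ and $\nu$, this cost is negative for at most one $s\in S_h$. So the probes of one constraint contribute at least $-\omega$ under any weights.

**Lemma B.4.**

*(a) For a solution $\nu$, let $w^\nu$ be the indicator of the core together with the $2m$ probes having $s=\langle b_h,\nu\rangle$. Then $w^\nu$ is overturning.*

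*(b) Suppose that $\|w\|_1\ge(A-\Gamma)g$, and that $\sum_{\rm probes}w_i\,\mathrm{cost}_i(\nu)\ge-(m-\frac12)\omega$ for all $\nu$. Then $w$ is not overturning.*

*Proof.* (a) The weights are symmetric in the sign of $q$, so (4) is an equality. The total cost at $\nu$ is at most
$$T+\sum_{\rm core}\langle z_i,\nu\rangle^2-m\omega\le(1+A^{-2})T-m\omega\le0.$$

(b) Scaling $w$ down preserves the hypothesis on the probes and the sign of $C_w$. So assume $\|w\|_1=(A-\Gamma)g$. Then $\sum_{\rm light}w_iq_i^2\le Ag(\sigma'\rho)^2\le g\sigma^2$. By Lemma B.3, the total cost at any $\nu$ is at least
$$T-(C_2+1)g\sigma^2-\frac{m-1/2}{m-1/4}\,T\ \ge\ \Big(\frac A{4m}-C_2-1\Big)g\sigma^2>0.$$
Now use (4). ∎

Since $|S_1|\ge3$, for every $\nu$ some pair of probes has total cost at least $3\omega$. So part (b) applies to $w=\mathbf 1$. The full-sample coefficient is therefore positive, and Lemma 3.1 is available.

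### B.3 Counting convex sets

*Proof of Theorem 1.4.* Take $m=D$, let $b_h=e_h$ be the standard basis vectors, and let
$$S_h=400\rho\mathbb Z\cap[0,1/(AD)].$$
Now $A$ is a constant, so (3) holds when the constant $c$ in the theorem is small, and so does $|S_1|\ge 3$. Every $\nu\in\prod_hS_h$ is a solution. There are $\Omega(K^D)=\Omega((\epsilon\delta^2)^{-D/3})$ of them.

Consider a cover with error $\Lambda\epsilon n\le\Gamma g$. For each solution $\nu$, one of its sets contains some $\hat w^\nu\le w^\nu$ with $\|\hat w^\nu\|_1\ge(A-\Gamma)g$.

Suppose that one set contains both $\hat w^\nu$ and $\hat w^{\nu'}$, where $\nu_h\ne\nu'_h$. Their midpoint gives weight at most $1/2$ to every probe of constraint $h$. Those probes therefore always contribute at least $-\omega/2$. By Lemma B.4(b), the midpoint is not overturning, which contradicts convexity. So every solution needs its own set. ∎

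## C Proof of Theorem 1.5

If the system has a solution, Lemma B.4(a) shows that the stability is at most $n-Ag$. If it is far, then for each $\nu$ the probes of some constraint all have nonnegative cost. By Lemma B.4(b), the stability is then at least $n-Ag+\Gamma g$. Since $\Gamma g>2\Lambda\epsilon n$, an estimate to within $\Lambda\epsilon n$ distinguishes the two cases. It remains to encode satisfiability.

**Lemma C.1.** *Fix $D$. Given a CNF formula with $N$ variables and at most $2^{\sqrt N}$ clauses, we can compute $K_0=2^{N/D+o(N)}$ such that the following holds for every integer $K\ge K_0$. In time $2^{N/D+o(N)}\,\mathrm{polylog}(K)$ we can produce $2^{o(N)}$ systems with $\rho=1/K$, each with $m=\lfloor2^{\sqrt N}\rfloor+D$ constraints. If the formula is satisfiable, one of them has a solution. Otherwise all of them are far.*

*Proof.* *Reducing the width.* Let $\kappa=\lceil N^{3/4}\rceil$. While some clause has more than $\kappa$ literals, branch as in [Sch05]: either shorten it to its first $\kappa$ literals, or set those literals to false. A root-to-leaf path has length at most $2^{\sqrt N}+N$, and it uses the second option at most $N/\kappa$ times. So there are $2^{O(N^{3/4})}$ leaves. The formula is satisfiable if and only if some leaf is. Discard leaves with an empty clause, and consider one of the others.

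*Encoding assignments.* Divide the variables into blocks of size at most $l=\lceil2\log_2N\rceil$, using $\lceil N/l\rceil$ blocks. Give block $t$ its own prime $\pi_t\in[2^l,2^{l+1}]$; there are enough primes when $N$ is large. Divide the blocks evenly into $D$ classes, and let $j(t)$ be the class of block $t$.

A vector $\mathbf a\in\mathbb Z^D$ encodes the assignment whose $t$-th block is given by the low bits of $\mathbf a_{j(t)}\bmod\pi_t$. By the Chinese remainder theorem, every assignment is encoded by some $\mathbf a\in\{0,\dots,M\}^D$, where $M=2^{N/D+o(N)}$ bounds the product of the primes in each class.

*Encoding clauses.* For clause $h$, let $\Pi$ be the product of the primes of the blocks that it touches. Put
$$B_h=\sum_t(\Pi/\pi_t)\,e_{j(t)},$$
with the sum over those blocks. Then $\|B_h\|_1\le Q:=\kappa2^{(l+1)\kappa}=2^{o(N)}$. Also
$$\langle B_h,\mathbf a\rangle\equiv(\Pi/\pi_t)\,\mathbf a_{j(t)}\pmod{\pi_t}$$
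for each such block $t$. So the integer $\langle B_h,\mathbf a\rangle$ determines whether the clause is satisfied. Let $S'_h$ be the set of integers in $[0,QM]$ that indicate satisfaction.

Add $D$ further constraints, listed first, with vectors $Qe_j$ and sets $\{0,Q,\dots,QM\}$. Repeat constraints if necessary to have exactly $m$.

A satisfying assignment gives an $\mathbf a$ with $\langle B_h,\mathbf a\rangle\in S'_h$ for all $h$. Conversely, suppose that $\mathbf a\in\mathbb R^D$ has $\mathrm{dist}(\langle B_h,\mathbf a\rangle,S'_h)<1/2$ for all $h$. Then $\|\mathbf a-\hat{\mathbf a}\|_\infty<1/(2Q)$ for some integer vector $\hat{\mathbf a}$. Each integer $\langle B_h,\hat{\mathbf a}\rangle$ is at distance less than $1$ from $S'_h$, so it belongs to $S'_h$. Thus $\hat{\mathbf a}$ encodes a satisfying assignment.

Finally, rescale by setting $b_h=B_h/Q$, $S_h=2\rho S'_h$ and $\nu=2\rho Q\mathbf a$. Taking $K_0=2ADQM$ ensures that $\|\nu\|_1\le1/A$ for every $\mathbf a\in\{0,\dots,M\}^D$. ∎

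*Proof of Theorem 1.5.* Here $A=2^{o(N)}$. Put $\epsilon=2^{-j}$ and $\delta=2^{-\lceil aj\rceil}$, where $j$ is the least integer for which the $K$ of Section B.2 is at least $K_0$. Then $j=\Theta(N)$. Since $a>1$, condition (3) holds for large $N$. Moreover,
$$(\epsilon\delta^2)^{-1/3}=K^{1+o(1)}=2^{N/D+o(N)}.$$

We have $g=O(mK+\epsilon^{-2})\le K^{2+o(1)}$, so $n\le K^{3+o(1)}\le(\epsilon\delta^2)^{-2}$. Since $D\ge4$, each dataset is constructed in time $2^{3N/4+o(N)}$. The hypothesized algorithm processes it in time $2^{(1-3\zeta/D)N+o(N)}$, and we stop any run that takes longer.

For each of the $2^{o(N)}$ systems, repeat the construction and the algorithm $O(N)$ times and take the majority. This decides satisfiability with bounded error in time $2^{(1-\Omega(1))N}$, contradicting Assumption 1. ∎

## D Proof of Theorem 1.6

### D.1 Algorithm

For a nonzero multiple $r$ of a vector in $y+U$, the polytope
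$$P_r=\{w\in[0,1]^n:Z^T(w\star r)=0\}$$
consists of overturning weights. If $y\in U$ or $U=\{0\}$, a single such polytope contains all the overturning weights. Otherwise, let $e_0,\dots,e_D$ be an orthonormal basis of $\mathrm{span}(U,y)$, where in this subsection $D=\dim U$.

Set $\gamma=c(\epsilon\delta^2)^{2/3}/(dL)^2$. For each $\eta$ and each $k$, build the net of Lemma A.3 in
$$e_k/\sqrt{D+1}+\mathrm{span}\{e_j:j\ne k\}.$$
All the nets succeed with probability at least $0.9$. Our cover consists of the polytopes $P_{r'}$ for net points $r'\notin U$. The algorithm maximizes $\|w\|_1$ over each of them by linear programming.

Let $w^*$ be overturning with $v=\mathbb Ew^*\ge3\epsilon$, and let $r$ be its residual. Rescale $r$ so that its coordinate of largest magnitude equals $1/\sqrt{D+1}$. Then $r$ lies in one of the affine spaces above, and $d^{-1/2}\le\|r\|\le1$. Lemma A.3 writes $r$ as a convex combination of net points. Since $r\notin U$, one of these points $r'$ is not in $U$.

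Let $m'=r/r'$ outside $B$, and $m'=1$ on $B$. Let $\mathcal B=\{w:(1-\eta)w^*\le w\le w^*\}$. Every $s$ in the column space of $Z$ satisfies $\mathbb Ew^*rs=0$. By Cauchy–Schwarz and Lemma A.2,
$$\max_{w\in\mathcal B}\mathbb E\,wm'r's\ \ge\ \frac\eta2\,\mathbb Ew^*|rs|-\sqrt{\mathcal E}\,\|s\|\ \ge\ \Big(\frac{\eta\mu}{2\sqrt d}-\sqrt{\mathcal E}\Big)\|s\|\ \ge0.$$
The last step uses (2), $\eta\le1$ and the choice of $\gamma$.

By the separating hyperplane theorem, the compact convex set $\{Z^T(w\star m'\star r'):w\in\mathcal B\}$ contains $0$. For the corresponding $w$, the vector $w'=wm'/(1+\eta)$ lies in $P_{r'}$ and satisfies $(1-3\eta)w^*\le w'\le w^*$. The bounds on the error follow as in Appendix A.

### D.2 The IV dataset

We return to the notation of Appendix B, but now take
$$K=\big\lfloor c(\epsilon\delta^2)^{-2/3}/A^3\big\rfloor,$$
with $c$ small in terms of $d$. Given a system, call $(h,s)$ *forbidden* if $s\in(\rho/100)\mathbb Z\cap[-1,1]$ and $\mathrm{dist}(s,S_h)\ge\rho/2$. There are at most $201mK$ forbidden pairs.

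There are instruments numbered $0,\dots,D$, and one more for each forbidden pair. The vector $\xi''$ has one coordinate for each forbidden pair. Put
$$Y=\Big\lfloor\sqrt{g/(4d\epsilon)}\Big\rfloor,\qquad H=22KAg\sigma^2/Y,\qquad a_0=T,\qquad a_1=\dots=a_D=g\sigma^2.$$
The samples are as follows, with all unspecified instruments equal to zero.

- A *light* sample has $y=p$ and controls $z$. Its instruments $0,\dots,D$ equal $(y,z)$. Its instrument $(h,s)$ equals $\tau(2+\xi''_{h,s})$.
- For each $0\le j\le D$ there are two *anchors*. They have $(y,z)=(Y,0)$, and instrument $j$ equal to $\pm a_j/Y$.
- For each forbidden $(h,s)$ there are two *gates*. They have $(y,z)=H(s,b_h)$, and instrument $(h,s)$ equal to $\pm Y$.

The treatment column does not enter the definition of IV stability. We take $x=y$, so that $\beta=e_1$ solves the full-sample equations.

We check strong anti-concentration. For a combination of columns with coefficient vector $u$, the corresponding affine function has $[\varphi]\ge\|u\|_2$. So it suffices to bound the sum of squares over the heavy samples by $n\|u\|_2^2$, and then apply Lemma B.2.

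For the instruments, this sum is at most $2\max(Y^2,T^2/Y^2)\|u\|_2^2\le n\|u\|_2^2$, using $\sigma\le1/(10d)$ and $A\epsilon\le1$. For $(y,z)$, it is at most $(2dY^2+804mKH^2)\|u\|_2^2$. Here $2dY^2\le n/2$, and
$$804mKH^2\le Cd\,A^7K^3(\epsilon\delta^2)^2\,n\le n/2$$
by the choice of $K$.

**Lemma D.1.**

*(a) For each solution $\nu$, there is an overturning $w^\nu$ that equals $1$ on the core and gives each gate $(h,s)$ weight at most $\rho/(2|s-\langle b_h,\nu\rangle|)$.*

*(b) Suppose that $\|w\|_1\ge(A-\Gamma)g$ and that $(w,\nu)$ solves the moment equations. Then $\|\nu\|_1\le1/2$. Moreover, for every forbidden $(h,s)$, one of its gates $i$ satisfies $w_i\,|s-\langle b_h,\nu\rangle|\ge\rho/88$.*

*Proof.* Write $r_i=y_i-\langle z_i,\nu\rangle$. Each moment equation involves only the light samples and one pair of heavy samples.

(a) Keep the core and drop the background. By the symmetry of $z$, the core contributes exactly $T$ to equation $0$. It contributes at most $Ag\sigma^2\|\nu\|_1\le g\sigma^2$ in magnitude to each equation $1\le j\le D$. The anchors can cancel these amounts.

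The core contributes between $0$ and $11Ag\sigma^2=HY\rho/2$ to equation $(h,s)$. A gate of the appropriate sign cancels this with weight at most $\rho/(2|s-\langle b_h,\nu\rangle|)$. This weight is at most $1$, since $(h,s)$ is forbidden.

(b) Combine equations $0,\dots,D$ with coefficients $(1,-\nu)$. This gives
$$\sum_{\rm light}w_ir_i^2\le T+g\sigma^2\|\nu\|_1.$$
By Lemma B.3, $c_2A\|\nu\|_1^2\le C_2+\|\nu\|_1$. Since $A$ is large, $\|\nu\|_1\le1/2$.

Every light sample therefore has $r_i\ge\sigma/2$, and its instrument $(h,s)$ is at least $\sigma$. The light samples have total weight at least $Ag/2$. So they contribute at least $Ag\sigma^2/4=HY\rho/88$ to equation $(h,s)$, and a gate must cancel this amount. ∎

### D.3 Lower bounds

*Convex covers.* Use the system of Section B.3, which now has $\Omega((\epsilon\delta^2)^{-2D/3})$ solutions. As before, the cover contains vectors $\hat w^\nu\le w^\nu$ of mass at least $(A-\Gamma)g$.

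Suppose that one set of the cover contains $\hat w^\nu$ for $200$ solutions $\nu$ with distinct $h$-th coordinates. Let $w$ be the average of these vectors. Any $s$ is at distance less than $200\rho$ from at most one of these coordinates. By Lemma D.1(a), $w$ gives every gate $(h,s)$ weight at most
$$\frac1{200}+\frac1{400}<\frac1{100}.$$
On the other hand, every point of $[-1/2,1/2]$ is within $\rho$ of some $s$ with $(h,s)$ forbidden. Lemma D.1(b) then shows that $w$ is not overturning, a contradiction. So each set serves at most $199^D$ solutions, and the cover has size $\Omega((\epsilon\delta^2)^{-2D/3})$.

*Arbitrary algorithms.* If the system has a solution, the stability is at most $n-Ag$.

Suppose that the system is far, and let $\|\nu\|_1\le1/2$. Some $h$ has $\mathrm{dist}(\langle b_h,\nu\rangle,S_h)\ge\rho$. The multiple $s$ of $\rho/100$ nearest to $\langle b_h,\nu\rangle$ is then forbidden, and it is at distance at most $\rho/200$. By Lemma D.1(b), no overturning $w$ has mass at least $(A-\Gamma)g$. So the stability is at least $n-Ag+\Gamma g$.

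Now repeat the proof of Theorem 1.5 with the new value of $K$, so that $(\epsilon\delta^2)^{-2/3}=K^{1+o(1)}=2^{N/D+o(N)}$. There are $K^{1+o(1)}$ instruments, and $1/\epsilon\le K^{1/2+o(1)}$. Hence $g\le K^{2+o(1)}$ and $n\le K^{5/2+o(1)}\le(\epsilon\delta^2)^{-2}$. For $D\ge4$, each dataset is constructed in time $K^{7/2+o(1)}\le2^{7N/8+o(N)}$. An algorithm running in time $O((\epsilon\delta^2)^{-2D/3+\zeta})$ would therefore contradict Assumption 1. ∎
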